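\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\Snp}{\mathcal{S}^n_+}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dP}{\delta_{\mathrm{PSD}}}
\newcommand{\dE}{\delta_{\mathrm{EDM}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\trace}{trace}

\title{Coordinate shadows beyond chordal graphs:\\
completions, facial reduction, and sharp distance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

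\begin{document}
\maketitle

\begin{abstract}
We study semi-definite completion problems with specified diagonal on an
arbitrary graph with $n$ vertices. Give each vertex a length $\ell_v\in[0,1]$,
and suppose that every specified principal submatrix lies between
$\Diag(\ell_v^2)$ and the identity. We show that if every chordless cycle has
total length at least $C\log n$, for an absolute constant $C$, then a completion
exists, the cliques determine the minimal face, and the singularity degree is at
most one. Length $1/2$ is necessary for such a guarantee on every graph, and
length of order $\log n$ is necessary on some graphs. We also bound how far
locally consistent data can lie from completable data. If every chordless cycle
has at least $g$ vertices, the entrywise distance is $O((\log n/g)^2)$ for
partial semi-definite matrices with unit diagonal, and $O(\log n/g)$ for partial
Euclidean distance matrices with entries at most one. Both orders are optimal
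for $\log n\le g\le\sqrt n$.
\end{abstract}

\section{Introduction}

Fix an undirected graph $G$ on the vertex set $V=\{1,\ldots,n\}$, whose edge set
$E$ includes all loops, and regard a vector $a\in\R^E$ as a partially specified
symmetric matrix. The vectors that extend to a positive semi-definite (PSD)
matrix form the \emph{coordinate shadow} $\PP(\Snp)$, and those that extend to a
Euclidean distance matrix (EDM) form the shadow $\PP(\EE^n)$. Each clique of $G$
supplies an obvious test for membership: the submatrix that it indexes must
itself be PSD, respectively an EDM.

When $G$ is chordal, meaning that it has no \emph{holes} (induced cycles on four
or more vertices), these tests tell the whole story. They decide feasibility, by
the theorems of Grone, Johnson, S\'a and Wolkowicz \cite{GJSW} and of Bakonyi
and Johnson \cite{BJ}. Drusvyatskiy, Pataki and Wolkowicz \cite{DPW} showed that
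the cliques also determine the minimal face containing the feasible region, so
that one step of facial reduction suffices. A single hole makes each of these
PSD statements false for some data \cite{GJSW,Tan}. A little slack on the
diagonal can, however, restore completability, as it does for the four-cycle in
\cite[Example~4.5]{DPW}. This suggests the question:
\begin{center}
On an arbitrary graph, how much diagonal slack makes the cliques sufficient?
\end{center}

Our first goal is to answer this question for every graph, up to a logarithmic
factor. Write the slack at the vertex $v$ as $\ell_v^2$, with $\ell_v\in[0,1]$,
and consider data whose clique submatrices lie between $\Diag(\ell_v^2)$ and the
identity. We prove that the condition
\[
\sum_{v\in Z}\ell_v\ \ge\ C\log n\qquad\text{for every hole } Z
\]
guarantees that a PSD completion exists, that the cliques determine the minimal
face, and that the singularity degree is at most one (Theorem~\ref{thm:main}).
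Nothing else is assumed about $G$; in particular, degrees and cliques may be
large. The slack may vanish at some vertices, so singular data are allowed, and
the chordal PSD theorems are the case $\ell=0$. Conversely, if the sum is below
$1/2$ on even one hole, then some data of this kind have no completion
(Example~\ref{ex:hole}), and on certain graphs the factor $\log n$ is needed
(Theorem~\ref{thm:sharp}). As a special case, if every hole has at least $g$
vertices and all clique submatrices have their eigenvalues in $[1,\kappa]$, then
a positive definite completion exists once $g\ge C\sqrt{\kappa}\log n$.

Our second goal is to measure how far data passing the clique tests can lie from
the two shadows, when no slack is assumed. Suppose that every hole has at least
$g$ vertices. We show that the largest entrywise distance is
\[
O\Big(\frac{\log^2 n}{g^2}\Big)\ \text{ in the PSD case},\qquad
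O\Big(\frac{\log n}{g}\Big)\ \text{ in the EDM case},
\]
for data with unit diagonal and with entries at most one, respectively
(Corollary~\ref{cor:dist}). Both orders are attained for
$\log n\le g\le\sqrt n$ (Theorem~\ref{thm:sharp}). Thus the two problems, whose
theories usually run in parallel, share the threshold $g\approx\log n$ but have
different exponents beyond it. Our proofs give $C=10^6$; we are concerned with
orders of magnitude and have not tried to reduce this constant.

Exact completability criteria are classical for cycles, series-parallel graphs,
and their clique sums with chordal graphs \cite{BJT,Lau,BJL}. The closest
quantitative work is that of Blekherman and Shu \cite{BS}. They computed the
worst diagonal shift needed, relative to the trace of the data, for graphs built
from chordal and series-parallel graphs by clique sums and cones. Shu \cite{Shu}
treated further graphs, obtained by replacing edges with chordal graphs. For
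data with unit diagonal, the shift in \cite{BS} has order $n/g^3$, which is
small only when $g\gg n^{1/3}$. No estimate relative to the trace can do better,
because of the shortest hole itself \cite[Lemma~6, Theorem~18]{BS}. Our
estimates use a different normalization and do not recover the exact values of
\cite{BS}. In return they hold for all graphs, and they are small as soon as
$g\gg\log n$.

The proof cuts $G$ into overlapping chordal pieces, completes each piece, and
interpolates the resulting vector configurations across the overlaps. The
interpolation does not produce a completion. Up to a small error, though, it
leaves a residual that again passes the clique tests, and on average this
residual is half as large as the data. Iteration removes it. Several ingredients
are adapted from elsewhere. Lemma~\ref{lem:clique} is a local form of the clique
separator theorem for chordal graphs \cite{GRE}, proved in the spirit of
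\cite{PRS}; a recursion on a clique together with a separator appears in
\cite{ALMSZ}. Lemma~\ref{lem:annulus} is a standard argument for hyperbolic
graphs \cite{CDEHV}. We also use region growing \cite{LR} with telescoping
volume ratios, as in \cite{FRT}, and our interpolation is modeled on the IMS
localization formula \cite{CFKS}.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:split} contains the
graph theory. We treat exact completions and facial reduction in
Section~\ref{sec:main}, and the distance bounds and their sharpness in
Section~\ref{sec:dist}.

\section{Preliminaries}\label{sec:prel}

\subsection{Partial matrices and their completions}

Throughout, $n\ge2$, logarithms are to base two, and $C:=10^6$. We write $\Sn$,
$\Snp$ and $\EE^n$ for the symmetric, PSD and Euclidean distance matrices of
order $n$; the entries of an EDM are squared distances. The map
$\PP\colon\Sn\to\R^E$ extracts the entries indexed by $E$. Since $E$ contains
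all loops, $\PP(\Snp)$ is closed \cite[Theorem~3.1]{DPW}. The symbol $J$ denotes
a matrix of ones and $\circ$ the entrywise product. We use freely that the
entrywise product of PSD matrices is PSD.

Cliques may be empty, and $G[W]$ is the subgraph induced on $W$. For a clique
$\chi$, the submatrix of a matrix or partial matrix $a$ indexed by $\chi$ is
$a_\chi$. We call $a\in\R^E$ \emph{partial PSD}, or a \emph{partial EDM}, if
every $a_\chi$ is PSD, or an EDM. For partial matrices,
\[
a\preceq b\qquad\text{means that}\qquad a_\chi\preceq b_\chi
\ \text{ for every clique }\chi .
\]
Diagonal matrices are identified with their images under $\PP$.

\begin{theorem}[Chordal completions \cite{GJSW}]\label{thm:gjsw}
On a chordal graph with all loops, every partial PSD matrix has a PSD
completion.
\end{theorem}

\subsection{Faces arising from cliques}\label{sec:faces}

For a partial PSD matrix $a$, define
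\begin{align*}
F(a)&:=\{X\in\Snp:\ \PP(X)=a\},\\
\Phi(a)&:=\{X\in\Snp:\ \rge X_\chi\subset\rge a_\chi
\text{ for every maximal clique }\chi\},
\end{align*}
where $\rge$ denotes the range. The set $\Phi(a)$ is a face of $\Snp$ containing
$F(a)$. It is the intersection of the clique faces of
\cite[Theorem~4.4]{DPW}, and it is exposed by the sum of the orthogonal
projectors onto the kernels of the $a_\chi$, each padded with zeros. This sum is
supported on $E$ and is orthogonal to every completion of $a$. Consequently, if
$F(a)$ is nonempty and $\Phi(a)$ equals the minimal face $\face(F(a),\Snp)$,
then facial reduction needs at most one step. In other words, the
\emph{singularity degree} is at most one.

\subsection{Vertex lengths}

Given $\ell\in[0,1]^V$, we write $\ell(Z):=\sum_{v\in Z}\ell_v$, and similarly
for other weights on vertices. We say that $\ell$ \emph{makes all holes long} if
\begin{equation}\label{eq:long}
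\ell(Z)\ge C\log n\qquad\text{for every hole } Z\text{ of }G .
\end{equation}
Give an edge between distinct vertices $u,v$ the length
$(\ell_u+\ell_v)/2\le1$. For $U\subset V$, let $d_U$ be the shortest path
distance in $G[U]$, possibly zero or infinite, and put
$B_U(x,r):=\{v\in U: d_U(x,v)\le r\}$. Shortcutting a path along a chord does
not increase its length, so shortest paths may be chosen to be induced. We call
an induced shortest path a \emph{geodesic}. Finally, set
\[
\Lambda:=\lceil\log n\rceil,\qquad R:=40000\,\Lambda .
\]
Since $\Lambda\le 2\log n$, condition \eqref{eq:long} gives $\ell(Z)>12R$ for
every hole $Z$.

\section{Splitting graphs with long holes}\label{sec:split}

To see what kind of decomposition to expect, consider a wheel with a long rim.
Its diameter is small, so distances in the wheel do not indicate where to cut
it. Once the hub is set aside, the rim can be covered by two arcs with wide
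overlaps, and each arc together with the hub is chordal. In general a clique
will play the role of the hub. Throughout this section, we assume that $\ell$
makes all holes long.

\subsection{Cliques, balls, and annuli}

\begin{lemma}[A central clique]\label{lem:clique}
Let $W\subset V$ carry nonnegative weights $\mu$. Then there is a clique
$K\subset W$ such that $\mu(B_{W\setminus K}(x,R))\le\mu(W)/2$ for all
$x\in W\setminus K$.
\end{lemma}

\begin{proof}
For a clique $K\subset W$, let $D(K)$ be the set of $x\in W\setminus K$
violating the inequality, and suppose that $D(K)$ is never empty. Choose $K$ and
$x\in D(K)$ so that $|D(K)|$ is least and, subject to this, the ball
$B:=B_{W\setminus K}(x,3R)$ has the fewest vertices. Let $K'$ consist of the
vertices of $K$ having a neighbor in $B$.

Take $u\in B$ with the most neighbors in $K'$. We claim that $u$ is adjacent to
all of $K'$. Suppose that $z\in K'$ is not a neighbor of $u$. There is an
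induced path $u=u_0,\ldots,u_r$ in $B$, of length at most $6R$, on which $u_r$
is the only neighbor of $z$. Let $z'\in K'$ be any neighbor of $u$, and let
$u_i$ be its last neighbor on the path. If $i<r$, then $z',u_i,\ldots,u_r,z$ is
a hole of length at most $6R+3$, which is impossible. Hence $u_r$ is adjacent to
$z$ and to every such $z'$, contrary to the choice of $u$.

Thus $K'':=K'\cup\{u\}$ is a clique. Observe that a walk in $W\setminus K'$ that
starts at $x$ and has length at most $3R$ stays in $B$. Otherwise it would enter
$K$, and its first vertex in $K$ would have a neighbor in $B$.

Now let $v\in D(K'')$. The balls $B_{W\setminus K''}(v,R)$ and
$B_{W\setminus K}(x,R)$ each carry more than half of the weight, so they meet.
By the observation, the first ball lies in $B$. It therefore avoids $K$ and is
contained in $B_{W\setminus K}(v,R)$, whence $v\in D(K)$. Minimality gives
$D(K'')=D(K)$, so that $x\in D(K'')$. But the observation also yields
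$B_{W\setminus K''}(x,3R)\subset B\setminus\{u\}$, a contradiction.
\end{proof}

\begin{lemma}[Connected subsets of annuli]\label{lem:annulus}
Let $x\in U\subset V$, and let $Q\subset U$ induce a connected graph. Suppose
that $\alpha\le d_U(x,q)\le\beta\le2R$ for all $q\in Q$. Then
\[
d_U(u,v)\le 2(\beta-\alpha)+2\Lambda+5\qquad\text{for all }u,v\in Q .
\]
\end{lemma}

\begin{proof}
All paths are taken in $G[U]$, and $d:=d_U$. We first record the following fact.
\begin{itemize}
\item[$(*)$] If an induced path $\Gamma$ and a walk $\Gamma'$ have the same ends
and total length at most $12R$, then each vertex of $\Gamma$ lies on $\Gamma'$
or has a neighbor on $\Gamma'$.
\end{itemize}
Indeed, a vertex $z$ violating $(*)$ is interior to $\Gamma$. Its two neighbors
on $\Gamma$ are nonadjacent, and they are joined through the rest of $\Gamma$
and through $\Gamma'$ by a walk that avoids $z$ and all other neighbors of $z$.
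An induced path extracted from this walk forms a hole with $z$. The vertices of
this hole lie on a closed walk of length at most $12R$, which is impossible.

Next, if $u,v\in Q$ are joined by a path in $Q$ with at most $2^j$ edges, then
every vertex on a geodesic from $u$ to $v$ is within distance $j$ of $Q$. This
is clear for $j=0$, as geodesics are induced. For the inductive step, let $q$ be
a middle vertex of the path, and apply $(*)$ with $\Gamma'$ made of geodesics
from $u$ to $q$ and from $q$ to $v$. Each of the three geodesics has length at
most $4R$, as required.

Now fix $u,v\in Q$ and a geodesic joining them. It has a vertex $z$ whose
distance to each end is at least $(d(u,v)-1)/2$. Since $n\le2^\Lambda$, the
previous paragraph gives $d(x,z)\ge\alpha-\Lambda$. By $(*)$, the vertex $z$ is
within distance one of a vertex $z'$ on a geodesic from $x$ to one of the two
ends, say $u$. Hence
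\[
d(z,u)\le 1+d(x,u)-d(x,z')\le\beta-\alpha+\Lambda+2 ,
\]
and the claimed bound follows.
\end{proof}

When $U$ is understood and $A\subset U$, we write
$A^+:=\{v\in U: d_U(A,v)\le10\}$.

\begin{lemma}[A small set with a light boundary]\label{lem:grow}
Let $U\subset V$ carry nonnegative weights $\nu$ with $\nu(U)>0$, and set
$m:=\max_{x\in U}\nu(B_U(x,R))$. Let $T$ be a union of at most $7\Lambda$
cliques. Then there is a set $A\subset U$ such that $A^+\setminus A$ is disjoint
from $T$ and
\[
0<\nu(A)\le m,\qquad
\nu(A^+)\le\Big(\frac{16\,\nu(U)}{m}\Big)^{1/(800\Lambda)}\nu(A).
\]
\end{lemma}

\begin{proof}
Let $x$ attain the maximum. Some closed interval $\II\subset[0,R]$ of length
$R/16$ has the property that the vertices with $d_U(x,v)\in\II$ weigh at least
$m/16$. For $j=0,\ldots,814\Lambda$, let $A_j$ consist of those $v\in U$ for
which the number $d_U(x,v)$ is within $10j$ of $\II$.

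A clique meets at most two of the sets $A_{j+1}\setminus A_j$, so at least
$800\Lambda$ of these sets avoid $T$. The ratios $\nu(A_{j+1})/\nu(A_j)$ are at
least one, and their product is at most $16\nu(U)/m$. Hence there is an index
$j$ for which $A_{j+1}\setminus A_j$ avoids $T$ and
\[
\nu(A_{j+1})\le\lambda\,\nu(A_j),\qquad\text{where }
\lambda:=(16\nu(U)/m)^{1/(800\Lambda)} .
\]
Some connected component $Q$ of $G[A_{j+1}]$ then satisfies $\nu(Q\cap A_j)>0$
and $\nu(Q)\le\lambda\,\nu(Q\cap A_j)$. Put $A:=Q\cap A_j$. A path of length at
most $10$ starting in $A$ stays in $A_{j+1}$, and therefore $A^+\subset Q$. In
particular $A^+\setminus A\subset A_{j+1}\setminus A_j$.

It remains to show $\nu(A)\le m$. On $Q$, the function $d_U(x,\cdot)$ is at most
$2R$ and varies by at most $R/16+16280\Lambda=18780\Lambda$. By
Lemma~\ref{lem:annulus}, any two vertices of $Q$ are at distance at most
$37562\Lambda+5\le R$. Thus $Q$ lies in a ball of radius $R$, and $\nu(Q)\le m$.
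\end{proof}

\subsection{Recursive splittings}

The next definition records how often a vertex falls in an overlap when $G$ is
cut recursively into chordal pieces.

\begin{definition}[Admissible functions]\label{def:adm}
A \emph{split} of a set $W\subset V$ consists of a clique $K\subset W$ and a
nonempty subset $A$ of $U:=W\setminus K$. Its two \emph{sides} and its
\emph{overlap} are
\[
W^1:=K\cup A^+,\qquad W^2:=W\setminus A,\qquad S:=A^+\setminus A .
\]
The \emph{admissible} functions are those produced by finitely many uses of the
following rules.
\begin{enumerate}
\item If $G[W]$ is chordal, then the zero function is admissible on $W$.
\item Given a split of $W$, let $h^1,h^2$ be admissible on $W^1,W^2$ and vanish
on $K$. Extend both by zero. Then the function $h$ equal to $2h^1+2h^2+1$ on $S$
and to $h^1+h^2$ elsewhere is admissible on $W$.
\end{enumerate}
\end{definition}

\begin{theorem}[Overlaps can be made rare]\label{thm:rare}
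If $\ell$ makes all holes long, then some convex combination of admissible
functions on $V$ is at most $1/4$ at every vertex.
\end{theorem}

\begin{proof}
Set $\gamma:=66/(800\Lambda)$. Since $2n\le4^\Lambda$, we have
$(2n)^\gamma\le 9/8$. We prove the following statement by downward induction on
$p=7\Lambda,\ldots,0$.
\begin{itemize}
\item[$(\mathrm A_p)$] Let $T\subset W\subset V$, where $T$ is a union of $p$
cliques. Let $\mu$ be zero on $T$ and at least one on $W\setminus T$, with
$\mu(W)\le2n(4/5)^p$. Then some admissible function $h$ on $W$ vanishes on $T$
and satisfies $\sum_{v\in W}\mu_v(1+h_v)\le\mu(W)^{1+\gamma}$.
\end{itemize}
A hole has at most two vertices in any clique. Hence a union of at most
$7\Lambda$ cliques induces a chordal graph, and $h=0$ works whenever $\mu(W)=0$.
This covers $p=7\Lambda$, because $2n(4/5)^{7\Lambda}<1$.

Now let $p<7\Lambda$ and $\sigma:=\mu(W)\ge1$, and assume $(\mathrm A_{p+1})$.
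Fix the clique $K$ of Lemma~\ref{lem:clique}. For weights $\nu$ on a set $U$,
let $m(U,\nu)$ be the largest weight of a ball $B_U(x,R)$, or zero if $U$ is
empty. We prove a second statement, by induction on $|U|$.
\begin{itemize}
\item[$(\mathrm B)$] Let $U\subset W\setminus K$, and let $\nu$ be zero on
$U\cap T$ and at least one on $U\setminus T$, with
\begin{equation}\label{eq:inv}
\nu(U)\le\sigma,\qquad \nu(U)+m(U,\nu)\le\tfrac32\sigma .
\end{equation}
Then some admissible function $h$ on $K\cup U$ vanishes on $K\cup(U\cap T)$ and
satisfies $\sum_{v\in U}\nu_v(1+h_v)\le\nu(U)\,\sigma^\gamma$.
\end{itemize}
By the choice of $K$, statement $(\mathrm B)$ applies to $U=W\setminus K$ and
$\nu=\mu$. Adding $\mu(K)\le\mu(K)\sigma^\gamma$ then gives $(\mathrm A_p)$.

If $\nu(U)=0$, then $K\cup U$ is covered by $p+1$ cliques and $h=0$ works.
Otherwise $m:=m(U,\nu)$ satisfies $1\le m\le\nu(U)$, and \eqref{eq:inv} gives
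$m\le\frac34\sigma$. Define $\eta$ by
\[
(1+\eta)^6=(\sigma/m)^\gamma .
\]
The right side is at most $9/8$, so $0<\eta\le1/30$. Moreover
$16\le(4/3)^{10}$ implies $16\nu(U)/m\le(\sigma/m)^{11}$. Thus
Lemma~\ref{lem:grow} provides a split $(K,A)$ of $K\cup U$ whose overlap $S$
avoids $T$, with
\[
0<\nu(A)\le m,\qquad \nu(S)\le\eta\,\nu(A).
\]
Let $\nu'$ be obtained from $\nu$ by doubling the weights on $S$, and set
$\nu'=0$ on $K$.

The first side has weight
$\nu'(A^+)\le(1+2\eta)\nu(A)\le(1+2\eta)m\le\frac45\sigma$. So
$(\mathrm A_{p+1})$ gives an admissible function $h^1$ on $K\cup A^+$, vanishing
on $K\cup(A^+\cap T)$, with
\begin{align*}
\sum_{v\in A^+}\nu'_v(1+h^1_v)
&\le(1+2\eta)^2\,\nu(A)\,m^\gamma\\
&\le(1+\eta)^{-2}\,\nu(A)\,\sigma^\gamma
\ \le\ (1-\eta)\,\nu(A)\,\sigma^\gamma .
\end{align*}
For the second side, put $U':=U\setminus A$. Then
\[
\nu'(U')=\nu(U)-\nu(A)+\nu(S),\qquad m(U',\nu')\le m+\nu(S).
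\]
Since $2\nu(S)\le\nu(A)$, the pair $(U',\nu')$ satisfies \eqref{eq:inv}. By
induction there is an admissible function $h^2$ on $K\cup U'$, vanishing on
$K\cup(U'\cap T)$, with
\[
\sum_{v\in U'}\nu'_v(1+h^2_v)\le\big(\nu(U)-(1-\eta)\nu(A)\big)\,\sigma^\gamma .
\]
Combine $h^1$ and $h^2$ by the second rule of Definition~\ref{def:adm}. The
resulting function $h$ vanishes on $K\cup(U\cap T)$, because $S$ avoids this
set. On $S$ we have $1+h\le2(1+h^1)+2(1+h^2)$. Adding the estimates for the two
sides proves $(\mathrm B)$, and hence $(\mathrm A_p)$.

Finally, let $\pi$ be any probability vector on $V$, and apply $(\mathrm A_0)$
with $W=V$ and $\mu_v=1+n\pi_v$. We obtain an admissible $h$ with
$\sum_v\mu_vh_v\le 2n((2n)^\gamma-1)\le n/4$. In particular
$\sum_v\pi_vh_v\le1/4$, and $h$ belongs to the finite set of admissible
functions with values in $\{0,\ldots,n\}$. The minimax theorem finishes the
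proof.
\end{proof}

\section{Completions \& facial reduction on general graphs}\label{sec:main}

We begin with the obstruction. It is the usual sign pattern on a cycle (compare
\cite[Example~4.5]{DPW}), and it explains why the square root of the slack is
the quantity to be summed.

\begin{example}[A short hole]\label{ex:hole}
Let $\ell\in[0,1]^V$, and suppose that some hole $Z$ has $\ell(Z)<1/2$. Let $b$
equal $1$ on the loops and edges of $Z$, except for one edge where it equals
$-1$, and let $b$ vanish elsewhere. Then $a:=\Diag(\ell_v^2)+b/4$ satisfies
$\Diag(\ell_v^2)\preceq a\preceq I$. Suppose that the Gram matrix of some
vectors $y_v$ completes $a$. Each edge $uv$ of the cycle has
$\|y_u-b_{uv}y_v\|^2=\ell_u^2+\ell_v^2$. Going once around the cycle leads from
$y_u$ to $-y_u$, and so $1\le2\|y_u\|\le2\ell(Z)<1$. Hence $a$ has no PSD
completion.
\end{example}

The following lemma turns a recursive splitting into a PSD matrix that is nearly
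dominated by the data on every clique, and has the correct diagonal outside the
overlaps.

\begin{lemma}[Interpolating completions]\label{lem:glue}
Let $\ell\in[0,1]^V$, let $h$ be admissible on $W$, and let $a$ be partial PSD.
Then there are a PSD matrix $Y$ indexed by $W$ and, for each clique
$\chi\subset W$, a PSD matrix $M^\chi$ indexed by $\chi$, such that
\begin{equation}\label{eq:glue}
Y_\chi\preceq a_\chi\circ(J+M^\chi),\qquad
M^\chi_{vv}\le h_v\ell_v^2,\qquad
Y_{vv}=a_{vv}\ \text{ whenever } h_v=0 .
\end{equation}
If $\ell$ is constant, then the $M^\chi$ can be taken to be the submatrices of a
single PSD matrix $M$ indexed by $W$.
\end{lemma}

\begin{proof}
We follow the rules of Definition~\ref{def:adm}. For the first rule, use
Theorem~\ref{thm:gjsw} and $M^\chi=0$. For the second, let $Y^j$ and
$M^{j,\chi}$ be given on the sides $W^j$, for $j=1,2$, and write $Y^j$ as the
Gram matrix of vectors $y^j_v$ in a common Euclidean space. Since $h^j$ vanishes
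on $K$, the matrix $a_K-Y^j_K$ is PSD with zero diagonal, hence zero. After an
orthogonal transformation, we may therefore assume $y^1_v=y^2_v=:y_v$ for
$v\in K$.

We next choose interpolation coefficients. For $s\in\R$ and
$v\in U=W\setminus K$, define
\begin{align*}
\theta(s)&:=\tfrac{\pi}{18}\min\{\max\{s-\tfrac12,0\},9\},
& t(s)&:=\sin^2\theta(s),\\
f(v)&:=\min\{d_U(A,v),11\},
& \II_v&:=[f(v)-\tfrac12\ell_v,\ f(v)+\tfrac12\ell_v].
\end{align*}
Let $s_v$ be the endpoint of $\II_v$ farthest from $5$, the left one in case of
a tie, and put $t_v:=t(s_v)$. We claim that
\begin{equation}\label{eq:t}
(t_v-t(s))^2\le\tfrac12\,\ell_v^2\;t(s)(1-t(s))\qquad\text{for all }s\in\II_v .
\end{equation}
Indeed, any $\phi$ between $\theta(s_v)$ and $\theta(s)$ satisfies
$\sin2\phi\le2\sin2\theta(s)$. If $5\notin\II_v$, this follows from the choice
of $s_v$ and $\theta(5)=\pi/4$. If $5\in\II_v$, it follows from
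$\sin2\theta(s)\ge1/2$. The derivative of $\sin^2\phi$ is $\sin2\phi$, and so
\[
|t_v-t(s)|\le\tfrac{\pi}{18}\ell_v\cdot2\sin2\theta(s)
=\tfrac{2\pi}{9}\,\ell_v\sqrt{t(s)(1-t(s))},
\]
which implies \eqref{eq:t}.

The function $t$ vanishes on $\II_v$ when $v\in A$, and equals one on $\II_v$
when $v\notin A^+$. Hence the formula
\[
y_v:=(1-t_v)\,y^1_v+t_v\,y^2_v\qquad(v\in U)
\]
makes sense once terms with zero coefficient are dropped. Let $Y$ be the Gram
matrix of the vectors $y_v$, $v\in W$. If $h_v=0$, then $v\notin S$, and
$y_v=y_v^j$ for an index $j$ with $h^j_v=0$. This gives the last condition in
\eqref{eq:glue}.

Fix a clique $\chi\subset W$. If $\chi\subset K$, take $M^\chi=0$. Otherwise,
the intervals $\II_v$ for $v\in\chi\setminus K$ intersect pairwise, so they have
a common point $s$. Put $\tau:=t(s)$. If $\tau=0$, then \eqref{eq:t} gives
$t_v=0$ on $\chi\setminus K$. Thus $\chi\subset W^1$ and $Y_\chi=Y^1_\chi$, and
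we take $M^\chi=M^{1,\chi}$. The case $\tau=1$ is symmetric.

Suppose now $0<\tau<1$. Then $\chi\subset K\cup S=W^1\cap W^2$, and the matrix
\[
b:=a_\chi\circ(J+M^{1,\chi}+M^{2,\chi})
\]
dominates both $Y^1_\chi$ and $Y^2_\chi$. Set $t_v:=\tau$ for $v\in\chi\cap K$,
and write $b[c]:=c^Tbc$. Given $c\in\R^\chi$, put $z_v:=(t_v-\tau)c_v$. The
triangle and Cauchy--Schwarz inequalities yield
\begin{align*}
\Big\|\sum_{v\in\chi}c_vy_v\Big\|^2
&\le\Big(\sqrt{b[(1-\tau)c-z]}+\sqrt{b[\tau c+z]}\Big)^2\\
&\le\frac{b[(1-\tau)c-z]}{1-\tau}+\frac{b[\tau c+z]}{\tau}
\ =\ b[c]+\frac{b[z]}{\tau(1-\tau)} .
\end{align*}
The terms linear in $z$ have cancelled. In matrix form,
\[
Y_\chi\preceq b\circ(J+\xi\xi^T),\qquad\text{where }
\xi_v:=\frac{t_v-\tau}{\sqrt{\tau(1-\tau)}} .
\]
Here $\xi$ vanishes on $K$, and $\xi_v^2\le\ell_v^2/2$ by \eqref{eq:t}. Define
\[
M^\chi:=(J+M^{1,\chi}+M^{2,\chi})\circ(J+\xi\xi^T)-J .
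\]
Expanding the product shows that $M^\chi$ is PSD. Its diagonal vanishes on $K$
and is at most $(2h^1_v+2h^2_v+1)\ell_v^2$ on $S$. This proves \eqref{eq:glue}.

Finally let $\ell$ be constant, and let $M^1,M^2$ be the single matrices for the
two sides, padded with zeros. Define a PSD matrix $\Xi$ by $\Xi_{uv}=\ell^2$
when $u,v\in S$ and $f(u)=f(v)$, and $\Xi_{uv}=0$ otherwise. Finite distances
are now integer multiples of $\ell$, so $f$ takes at most two values on
$\chi\setminus K$, and there $\xi_v$ depends only on $f(v)$. Together with
$\xi_v^2\le\ell^2/2$, this gives $\xi\xi^T\preceq\Xi_\chi$. The matrix
$M:=(J+M^1+M^2)\circ(J+\Xi)-J$ therefore satisfies $M_\chi\succeq M^\chi$ in all
the cases above, and it obeys the same diagonal bound.
\end{proof}

\begin{theorem}[Cliques suffice when all holes are long]\label{thm:main}
Let $G$ be any graph with all loops, and let $\ell\in[0,1]^V$ satisfy
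$\ell(Z)\ge C\log n$ for every hole $Z$. Consider a partial matrix $a\in\R^E$
with
\[
\Diag(\ell_v^2)\ \preceq\ a\ \preceq\ I .
\]
Then the following hold.
\begin{enumerate}
\item The partial matrix $a$ has a PSD completion.
\item The minimal face is determined by the cliques:
$\face(F(a),\Snp)=\Phi(a)$.
\item The completion problem has singularity degree at most one.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Delta:=\Diag(\ell_v^2)$, and let $b$ be any partial matrix with
$0\preceq b\preceq I$. Let $h$ be admissible on $V$, and apply
Lemma~\ref{lem:glue} to $b$. Since $b_\chi\circ M^\chi\preceq I\circ M^\chi$,
the residual
\[
r:=b+\Diag(h_v\ell_v^2)-\PP(Y)
\]
is partial PSD. If $h_v=0$, then $r_{vv}=0$, and so the whole row of $r$ indexed
by $v$ vanishes. On the remaining vertices we have $h_v\ge1$ and
$r\preceq\Diag(1+h_v)$. Altogether,
\[
0\preceq r\preceq2\Diag(h_v).
\]
Average these relations over the convex combination of Theorem~\ref{thm:rare},
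and add a nonnegative diagonal matrix to the average of the matrices $Y$. We
obtain
\[
b+\tfrac14\Delta\in\PP(\Snp)+\tfrac12b'\qquad
\text{for some } b' \text{ with } 0\preceq b'\preceq I .
\]
The same argument applies to $b'$. After $j$ rounds,
\[
b+\tfrac12(1-2^{-j})\Delta\in\PP(\Snp)+2^{-j}b^{(j)},\qquad
0\preceq b^{(j)}\preceq I .
\]
As $\PP(\Snp)$ is closed, it contains $b+\frac12\Delta$. In particular,
\begin{equation}\label{eq:margin}
\tfrac12\Delta\preceq a'\preceq I\qquad\Longrightarrow\qquad a'\in\PP(\Snp).
\end{equation}
This proves the first claim.

For the second, take any $X\in\Phi(a)$. The range inclusions defining $\Phi(a)$
give $t\PP(X)\preceq\frac12a$ for some $t>0$. Then $a':=a-t\PP(X)$ satisfies the
hypothesis of \eqref{eq:margin}, so it has a PSD completion $X'$. Thus
$X'+tX\in F(a)$, and every face of $\Snp$ containing $F(a)$ contains $X$. Since
$\Phi(a)$ is itself such a face, it is the minimal one. The third claim follows
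from the second, as noted in Section~\ref{sec:faces}.
\end{proof}

For a chordal graph we may take $\ell=0$, and every partial PSD matrix satisfies
the hypothesis after scaling. Theorem~\ref{thm:main} thus extends
\cite[Theorem~4.7, Corollary~4.9]{DPW} in the case of a specified diagonal. A
constant choice of $\ell$ gives the following criterion.

\begin{corollary}[Well-conditioned data]\label{cor:cond}
Let $\kappa\ge1$, and suppose that every hole has at least
$C\sqrt\kappa\log n$ vertices. Then every partial matrix whose clique
submatrices have all their eigenvalues in $[1,\kappa]$ has a positive definite
completion.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $a/\kappa$ with $\ell_v=\kappa^{-1/2}$. Here
$\Phi(a/\kappa)=\Snp$.
\end{proof}

\section{Distances to the projected PSD and EDM cones}\label{sec:dist}

We now drop the assumptions on the eigenvalues of the data. In this section,
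every hole of $G$ has at least $g$ vertices, and
\[
\epsilon:=\Big(\frac{C\log n}{g}\Big)^2 .
\]

\begin{theorem}[Completions with a small negative part]\label{thm:neg}
Suppose that $\epsilon\le1$. Then every partial PSD matrix $a$ can be written as
$a=\PP(X-N)$, with $X,N\in\Snp$ and $N_{vv}\le\epsilon\,a_{vv}$ for all $v$.
\end{theorem}

\begin{proof}
Let $\lambda\ge0$ be the least number that can replace $\epsilon$ in this
statement, for all $a$ at once. Such numbers exist: fill the unspecified entries
with zeros and take $N=n\Diag(a_{vv})$. A least one exists by compactness, since
the diagonals of $X$ and $N$ stay bounded.

The constant function $\ell=\sqrt\epsilon$ makes all holes long. Given $a$ and
an admissible $h$, take $Y$ and the single matrix $M$ from Lemma~\ref{lem:glue}.
Then $b:=a\circ\PP(M)$ and $r:=a+b-\PP(Y)$ are partial PSD, with
$b_{vv}\le\epsilon h_va_{vv}$ and $r_{vv}\le2h_va_{vv}$. After averaging as in
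Theorem~\ref{thm:rare}, we have
\[
a=\PP(Y)+r-b,\qquad r_{vv}\le\tfrac12a_{vv},\qquad
b_{vv}\le\tfrac{\epsilon}{4}a_{vv},
\]
with $Y$ PSD and $r,b$ partial PSD. Write $r=\PP(X^1-N^1)$ and
$b=\PP(X^2-N^2)$ as in the definition of $\lambda$. Then
\[
a=\PP\big((Y+X^1+N^2)-(N^1+X^2)\big),\qquad
(N^1+X^2)_{vv}\le\Big(\frac\lambda2+\frac{(1+\lambda)\epsilon}{4}\Big)a_{vv}.
\]
As $a$ was arbitrary and $\epsilon\le1$, we conclude that
$\lambda\le\frac34\lambda+\frac14\epsilon$, that is, $\lambda\le\epsilon$.
\end{proof}

Let $\dP(G)$ be the largest distance, in the maximum norm on $\R^E$, from a
partial PSD matrix with unit diagonal to the set of PSD completable partial
matrices with unit diagonal. Let $\dE(G)$ be the largest distance, in the same
norm, from a partial EDM with entries at most one to $\PP(\EE^n)$.

\begin{corollary}[Distances to the shadows]\label{cor:dist}
If every hole of $G$ has at least $g$ vertices, then
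\[
\dP(G)\le2\Big(\frac{C\log n}{g}\Big)^2\qquad\text{and}\qquad
\dE(G)\le\frac{2C\log n}{g}.
\]
\end{corollary}

\begin{proof}
Let $a$ be partial PSD with unit diagonal. If $\epsilon>1$, the identity matrix
is close enough to $a$. Otherwise take $X,N$ from Theorem~\ref{thm:neg} and set
\begin{equation}\label{eq:Xhat}
\widehat X:=\frac{X+\Diag(\epsilon-N_{vv})}{1+\epsilon}.
\end{equation}
This matrix is PSD with unit diagonal. On each edge $uv$ with $u\ne v$, we have
$|\widehat X_{uv}-a_{uv}|\le|N_{uv}-\epsilon a_{uv}|\le2\epsilon$.

Now let $a$ be a partial EDM with entries at most one, and put
$s:=2\sqrt\epsilon$. By Schoenberg's theorem \cite{Sch}, the matrix
$(e^{-sD_{uv}})$ is PSD whenever $D$ is an EDM. Hence $(e^{-sa_{uv}})_{uv\in E}$
is partial PSD with unit diagonal, and it is within $2\epsilon$ of
$\PP(\widehat X)$ for some PSD matrix $\widehat X$ with unit diagonal. The
matrix $D:=(J-\widehat X)/s$ is an EDM, and for $uv\in E$,
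\[
|D_{uv}-a_{uv}|\le\frac{2\epsilon}{s}
+\Big|\frac{1-e^{-sa_{uv}}}{s}-a_{uv}\Big|
\le\frac{2\epsilon}{s}+\frac s2=2\sqrt\epsilon .\qedhere
\]
\end{proof}

Theorem~\ref{thm:neg} also has consequences for sparse semi-definite
programming. The first one below extends the clique decomposition theorem for
chordal patterns \cite{AHMR} to well-conditioned matrices on other patterns. For
$\Omega\in\Sn$ supported on $E$, we write $\langle\Omega,a\rangle$ for the trace
inner product of $\Omega$ with any completion of $a$.

\begin{corollary}[Sparse semi-definite matrices]\label{cor:sdp}
Suppose that $\epsilon\le1$, and let $\Omega\in\Snp$ be supported on $E$.
\begin{enumerate}
\item If $\epsilon I\preceq\Omega\preceq I$, then $\Omega$ is a sum of PSD
matrices, each supported on a clique.
\item The maximum of $\langle\Omega,\cdot\rangle$ over partial PSD matrices with
unit diagonal is at most $1+\epsilon$ times its maximum over PSD matrices with
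unit diagonal.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $a=\PP(X-N)$ be as in Theorem~\ref{thm:neg}. In the first case,
$\langle\Omega,a\rangle\ge\epsilon\trace X-\trace N\ge0$, so $\Omega$ lies in
the dual of the cone of partial PSD matrices. That dual is the closure of the
set of sums in question, and this set is closed because the trace of a sum
bounds its terms. In the second case,
$\langle\Omega,a\rangle\le\langle\Omega,X\rangle
\le(1+\epsilon)\langle\Omega,\widehat X\rangle$ with $\widehat X$ as in
\eqref{eq:Xhat}.
\end{proof}

\subsection{Sharpness of the bounds}

One might suspect that the logarithm in Theorem~\ref{thm:main}, or the square
root lost in passing to distance matrices, is an artifact of the proof.
Subdivided expanders show that neither is.

\begin{theorem}[Matching lower bounds]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For all
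sufficiently large $n$ and all $g$ with $\log n\le g\le\sqrt n$, there is a
graph $G$ on $n$ vertices, each of whose holes has at least $g$ vertices, such
that:
\begin{enumerate}
\item some partial matrix $a$ with $(c\log n/g)^2I\preceq a\preceq I$ has no PSD
completion;
\item $\dP(G)\ge(c\log n/g)^2$;
\item $\dE(G)\ge c\log n/g$.
\end{enumerate}
In particular, $\log n$ cannot be replaced by a function of smaller order in
Theorem~\ref{thm:main} or in Corollaries~\ref{cor:cond} and~\ref{cor:dist}.
\end{theorem}

\begin{proof}
For every large prime $q\equiv1\pmod4$, there is a simple connected $14$-regular
graph $H$ on $k\le q^3$ vertices, with girth at least $2\log_{13}q$ and second
largest adjacency eigenvalue at most $2\sqrt{13}$; see \cite{LPS}. Choose such a
prime between $n^{1/12}$ and $2n^{1/12}$. The girth of $H$ is then at least
$c_1\log n$, for an absolute constant $c_1>0$.

By Petersen's theorem, $H$ has a spanning $2$-regular subgraph. Call its $k$
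edges \emph{special}, and the other $6k$ edges of $H$ \emph{ordinary}. For any
vectors $y_u$ on the vertices of $H$, with mean $\bar y$, we have
\[
\sum_{uv\text{ special}}\|y_u-y_v\|^2\le4\sum_u\|y_u-\bar y\|^2
\le\frac23\sum_{uv\in E(H)}\|y_u-y_v\|^2,
\]
because $14-2\sqrt{13}>6$. Thus the sum over the special edges is at most twice
the sum over the ordinary ones, and consequently
\begin{equation}\label{eq:exp}
\min_{uv\text{ special}}\|y_u-y_v\|\ \le\
4\max_{uv\text{ ordinary}}\|y_u-y_v\| .
\end{equation}

Set $w:=\max\{3,\lceil2g/(c_1\log n)\rceil\}$ and $L:=\lceil\sqrt w\,\rceil$.
Then $w=O(g/\log n)$, $L<w$, and $L^2\le4w$. Replace each edge of $H$ by a path
$v_0,\ldots,v_w$. On the special paths, add the chords $v_{i-1}v_{i+1}$ for
$1\le i<L$. The resulting graph has at most $7kw\le n$ vertices. Add isolated
vertices and all loops to obtain $G$. Each path with its chords is chordal, and
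crossing it takes at least $w/2$ edges. Hence every hole of $G$ follows a cycle
of $H$ and has at least $g$ vertices.

Let $b$ equal $-1$ on the last edge of each special path, and $1$ on the rest of
$E$. These last edges lie in no triangle, so $0\preceq b\preceq3I$. Suppose that
some vectors satisfy $\|y_u-b_{uv}y_v\|\le\rho$ on all edges of $G$. The ends of
an ordinary path are then at distance at most $w\rho$. By \eqref{eq:exp}, the
ends $u,v$ of some special path satisfy $\|y_u-y_v\|\le4w\rho$. They also
satisfy $\|y_u+y_v\|\le w\rho$, and therefore
\begin{equation}\label{eq:sign}
2\|y_u\|\le5w\rho .
\end{equation}

For the first claim, take $a:=b/4+(8w)^{-2}I$, so that
$(8w)^{-2}I\preceq a\preceq I$. A PSD completion would give vectors with
$\|y_u\|\ge1/2$ and $\rho=\sqrt2/(8w)$, contradicting \eqref{eq:sign}. For the
second claim, unit vectors whose Gram matrix is within $\delta$ of $b$ on $E$
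allow $\rho=\sqrt{2\delta}$. Hence \eqref{eq:sign} gives
$\dP(G)\ge2/(25w^2)$.

For the third claim, let $a$ equal $1/4$ on the first $L$ edges of each special
path, $1$ on the chords, and $0$ elsewhere. Each triangle is realized by three
equally spaced points on a line, so $a$ is a partial EDM. Suppose that points
$y_v$ realize $a$ up to an error $\delta$ in each entry. The ends of an ordinary
path are at distance at most $w\sqrt\delta$. By \eqref{eq:exp}, some special
path has $\|y_{v_w}-y_{v_0}\|\le4w\sqrt\delta$, and hence
$\|y_{v_L}-y_{v_0}\|\le5w\sqrt\delta$. Put $e_i:=y_{v_i}-y_{v_{i-1}}$. For
$1\le i<L$, the parallelogram law gives
\[
\|e_{i+1}-e_i\|^2\le4(\tfrac14+\delta)-(1-\delta)=5\delta .
\]
It follows that
\[
\sqrt w\,\|e_1\|\le L\|e_1\|
\le\Big\|\sum_{i=1}^Le_i\Big\|+\frac{L^2}{2}\sqrt{5\delta}\le10w\sqrt\delta .
\]
Since $\|e_1\|^2\ge\frac14-\delta$, we obtain $\dE(G)\ge1/(404w)$. All three
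claims now follow from $w=O(g/\log n)$.
\end{proof}

\section*{Conclusion}

We showed that the cliques continue to govern feasibility and facial reduction
for PSD completions on any graph, provided that the data are normalized as in
Theorem~\ref{thm:main} and the square roots of the diagonal slacks sum to at
least $C\log n$ around each hole. For $\log n\le g\le\sqrt n$, we also found the
worst-case order of the distance from partial PSD matrices and partial EDMs to
the corresponding shadows. The logarithm is forced by expanders, whereas a
single hole only forces a constant. This leaves a natural problem:
\begin{quote}
Determine the classes of graphs on which Theorem~\ref{thm:main} holds with
$C\log n$ replaced by a constant.
\end{quote}

\end{document}
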